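# Experience Discourages Experimentation: A Short Proof of Safronov's Cutoff Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safronov (2014) studies two symmetric bandit arms with nonnegative prizes, where pulling an arm for an exponentially distributed time makes the agent experienced and multiplies that arm's payoff. His main theorem says that the prospect of experience weakly lowers the cutoff below which an inexperienced agent leaves a known arm for an unknown one. I derive the theorem from one elementary inequality. There is a constant $K$ such that experience multiplies the payoff of every strategy by at most $K$, and the payoff of never switching by exactly $K$. The proof uses no Bellman equation, index theorem or formula for either cutoff.

The argument also covers asymmetric arms and bounded, deterministic, nondecreasing learning curves, provided the constant of the known arm is at least that of the unknown arm.

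## 1 Introduction

An agent who has become good at one activity has an obvious reason not to try another. Theorem 1 of Safronov (2014) shows that this reluctance appears before any skill is acquired. In his model the agent knows the value of one arm, is uncertain about the other, and is inexperienced at both. Both arms offer the same prospects of experience, yet those prospects make the agent weakly less willing to experiment.

The original proof solves the agent's problem with and without experience. It computes the continuation payoffs of three plans and introduces a second threshold, which governs whether an agent experienced at the new arm returns to the old one. It then compares two indifference equations over three ranges of the unknown value.

The proof given here solves neither problem. It fixes an arbitrary strategy and compares its payoffs in the two models. Experience is earned by pulling an arm while inexperienced, so expected discounted experienced time is at most a fixed multiple of expected discounted inexperienced time. An agent who never switches attains the bound. Experience therefore helps no strategy proportionally more than it helps staying.

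**Literature Review.** The model, the theorem, the constant $K$ and the intuition that experimentation can waste experience are due to Safronov (2014). The result also appears in Safronov (2016). I have had access only to part of that paper's abstract, so my comparison of proofs is with the 2014 text. Fryer and Harms (2018) study a related model in which experience can also depreciate.

The inequality I use is an instance of a known principle: however an arm is interrupted, it cannot earn more than its Gittins index per unit of expected discounted time. This principle underlies the interchange argument of Varaiya, Walrand and Buyukkoc (1985), the fair charge argument of Weber (1992), and the conservation laws of Bertsimas and Niño-Mora (1996). The step taken here is to apply it to the experience multiplier alone, with the values of the arms held fixed. That case takes a few lines to prove directly, and no result from these papers is assumed.

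Section 2 sets out the model. Part 3.1 contains the whole proof of the theorem, parts 3.2 and 3.3 give extensions, and Section 4 closes the paper.

## 2 Model

Time is continuous and discounted at rate $r>0$. The agent pulls one of two arms, $i$ and $j$, and switches at no cost. He knows the type $\theta_i\ge 0$ of arm $i$. The type $\theta_j$ is drawn from a prior on $[\underline\theta,\overline\theta]\subset[0,\infty)$ and is revealed by the first prize he receives from arm $j$.

Each arm generates prizes at Poisson rate $\lambda>0$. The agent sees and collects those of the arm he is pulling. He becomes experienced at arm $k$ when his total time at that arm reaches $\tau_k$, an exponential variable with rate $\mu>0$. Denote the calendar date of this event by $\sigma_k\in(0,\infty]$; the agent observes it when it occurs. A prize from arm $k$ at date $t$ pays $\theta_kM_k(t)$, where $M_k(t)=1$ up to $\sigma_k$ and $M_k(t)=m>1$ afterwards. The type $\theta_j$, the two prize processes, $\tau_i$ and $\tau_j$ are independent.

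A *strategy* $\pi$ chooses the arm at each date from past observations, possibly with independent randomization. Let $a_k(t)\in\{0,1\}$ indicate that arm $k$ is pulled. Since prizes arrive at rate $\lambda$, the payoff is $U(\pi)=U_i(\pi)+U_j(\pi)$, where

$$
U_k(\pi)=\mathbb E\left[\lambda\theta_k\int_0^\infty e^{-rt}a_k(t)M_k(t)\,dt\right]. \tag{1}
$$

The payoffs $U^0_k(\pi)$ and $U^0(\pi)$ of the model *without experience* are given by (1) with $M_k\equiv1$. Every strategy remains available in that model. There $\tau_i$ and $\tau_j$ are only a randomization device, which the agent could supply himself.

Let $S$ be the strategy of staying at arm $i$ forever. An *experiment* is any strategy that spends positive expected time at arm $j$. The agent is *willing to experiment* if some experiment pays at least as much as $S$. The *cutoff* is the supremum of the types $\theta_i$ at which he is willing to experiment. As in Safronov (2014), it is denoted by $\theta^*$ without experience and by $\theta_1^*$ with experience.

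## 3 The single agent case

### 3.1 Two symmetric arms

Put
$$
K=\frac{r+m\mu}{r+\mu}.
$$

**Theorem 1 (Safronov).** *The cutoffs satisfy $\theta_1^*\le\theta^*$.*

The number $K$ is the average of $1$ and $m$ with weights in the ratio $r:\mu$. At any arm, an agent collects the multipliers $1$ and $m$ with weights equal to his expected discounted times there before and after becoming experienced. The next lemma shows that no strategy tilts these weights further towards $m$.

**Lemma 1.** *For every strategy $\pi$ and each arm $k$,*
$$
U_k(\pi)\le K\,U_k^0(\pi),
$$
*with equality if the agent never leaves arm $k$ after becoming experienced there.*

**Proof.** Drop the index $k$. Condition on all the random data except $\tau$: the types, the prize processes, the other arm's exponential variable and the agent's randomization. Write $\mathbb P'$ and $\mathbb E'$ for conditional probability and expectation, and set

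$$
A=\mathbb E'\int_0^\sigma e^{-rt}a(t)\,dt,\qquad B=\mathbb E'\int_\sigma^\infty e^{-rt}a(t)\,dt .
$$

Until $\sigma$, the agent follows the path $\bar a(t)$ that he would follow if experience at this arm never came. The conditioning fixes this path, so $\mathbb P'(\sigma>t)=\exp\left(-\mu\int_0^t\bar a(s)\,ds\right)$. Thus $\sigma$ has density $\mu\,\bar a(t)\,\mathbb P'(\sigma>t)$ on $(0,\infty)$. With $e^{-r\infty}=0$, and using $a\le1$ in the first step,

$$
rB\;\le\;\mathbb E'e^{-r\sigma}\;=\;\mu\int_0^\infty e^{-rt}\,\bar a(t)\,\mathbb P'(\sigma>t)\,dt\;=\;\mu A. \tag{2}
$$

Equality holds if $a=1$ after $\sigma$. By the definition of $K$,

$$
K(A+B)-(A+mB)=\frac{m-1}{r+\mu}\,(\mu A-rB)\;\ge\;0. \tag{3}
$$

Multiply by $\lambda\theta\ge0$ and take expectations. The left side becomes $KU_k^0(\pi)-U_k(\pi)$. ■

**Proof of Theorem 1.** Summing Lemma 1 over the arms gives $U(\pi)\le KU^0(\pi)$ for every $\pi$, and $U(S)=KU^0(S)$. Hence

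$$
U(\pi)-U(S)\;\le\;K\,\big[U^0(\pi)-U^0(S)\big]. \tag{4}
$$

So an experiment that is at least as good as staying in the model with experience is also at least as good as staying in the model without it. Therefore $\theta_1^*\le\theta^*$. ■

Two comments follow.

First, the suprema in Section 2 are cutoffs in the usual sense. Fix an experiment $\pi$ and vary $\theta_i$. Then $U(\pi)$ is affine in $\theta_i$, and by Lemma 1 its slope is at most $K\lambda\,\mathbb E\int_0^\infty e^{-rt}a_i(t)\,dt$. This is strictly less than $K\lambda/r$, the slope of $U(S)$. Hence below $\theta_1^*$ some experiment is strictly better than staying, and above $\theta_1^*$ every experiment is strictly worse. Setting $m=1$ gives the same statement for $\theta^*$.

Second, keeping the slack in (2) turns the lemma into an identity:

$$
U(\pi)=KU^0(\pi)-(m-K)\sum_k\mathbb E\left[\lambda\theta_k\int_{\sigma_k}^\infty e^{-rt}\big(1-a_k(t)\big)\,dt\right].
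$$

Up to the scale factor $K$, the model with experience is the model without it, with a charge on experience that lies idle.

### 3.2 Asymmetric arms and gradual experience

Lemma 1 concerns one arm at a time, so symmetry can be relaxed. Let arm $k$ have its own parameters $\lambda_k,\mu_k,m_k$, and put $K_k=(r+m_k\mu_k)/(r+\mu_k)$.

**Corollary 1.** *If $K_j\le K_i$, then $\theta_1^*\le\theta^*$.*

**Proof.** Payoffs are nonnegative, so Lemma 1 gives
$$
U(\pi)\le K_iU_i^0(\pi)+K_jU_j^0(\pi)\le K_iU^0(\pi),
$$
with equality for $S$. Thus (4) holds with $K=K_i$. ■

The case $K_i=K_j$ is Corollary 2 of Safronov (2014). He also conjectures that the theorem survives when experience accumulates continuously and the two constants agree, however much experience the agent already has at the known arm. The next result confirms this for deterministic learning curves.

**Proposition 1.** *Suppose that after total time $s$ at arm $k$ the multiplier is $g_k(s)$, where $g_k$ is deterministic, positive, bounded and nondecreasing. Put $K_k=r\int_0^\infty e^{-rs}g_k(s)\,ds$. If $K_j\le K_i$ and arm $j$ has not yet been pulled, then $\theta_1^*\le\theta^*$, whatever time the agent has already spent at arm $i$.*

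The appendix gives the proof.

### 3.3 Alternative information structures

The proof of Lemma 1 conditions on the quality of the arms, so it does not depend on how the agent learns that quality. It applies unchanged when the prize rate $\lambda_j$ is unknown and independent of the experience times.

For example, let arm $j$ pay a fixed positive prize either at a known rate or never. Let arm $i$ be safe, with a nonnegative payoff that is scaled by $K$ in the model with experience. Then (4) holds at every prior belief, so experience weakly raises the belief at which an inexperienced agent gives up arm $j$. This is the weak form of Safronov's Proposition 2, which asserts a strict inequality.

The argument does require that experience leave the flow of information unchanged. If experience speeds up learning, setting $M_k\equiv1$ no longer yields the model without experience. Safronov (2014, part 3.3) notes that the conclusion can fail in that case.

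## 4 Conclusion

Safronov's cutoff theorem reduces to the inequality $rB\le\mu A$ between experienced and inexperienced time at a single arm. The inequality holds for every strategy and is tight for an agent who stays. The two cutoffs can therefore be compared without finding either one.

## 5 References

Bertsimas, D., and J. Niño-Mora (1996). "Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; A Polyhedral Approach to Indexable Systems." *Mathematics of Operations Research* 21, 257–306.

Fryer, R., and P. Harms (2018). "Two-Armed Restless Bandits with Imperfect Information: Stochastic Control and Indexability." *Mathematics of Operations Research* 43, 399–427. arXiv:1506.07291.

Safronov, M. (2014). "Obtaining Experience in a Multi-Armed Bandit." Working paper, Northwestern University, November 14.

Safronov, M. (2016). "Experimentation and Learning-by-Doing." Working paper, University of Cambridge. https://www.repository.cam.ac.uk/items/c05d8bcb-2263-4659-84e6-1f88fa850249

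Varaiya, P., J. Walrand, and C. Buyukkoc (1985). "Extensions of the Multiarmed Bandit Problem: The Discounted Case." *IEEE Transactions on Automatic Control* 30, 426–439.

Weber, R. (1992). "On the Gittins Index for Multiarmed Bandits." *Annals of Applied Probability* 2, 1024–1033.

## 6 Appendix

**Proof of Proposition 1.** Time $u$ already spent at arm $i$ replaces $g_i$ by $g_i(u+\cdot)$, which can only raise $K_i$. It therefore suffices to treat $u=0$.

Fix an arm and drop its index. Define
$$
H(s)=\int_0^s e^{-rv}\big(g(v)-K\big)\,dv .
$$
We have $H(0)=H(\infty)=0$, and the integrand can change sign only from negative to positive. Hence $H\le0$.

Fix any path $a(t)$. Let $L(t)=\int_0^t a(s)\,ds$ and $D(t)=e^{-r(t-L(t))}$, so that $D>0$ and $D'\le0$ almost everywhere. Integration by parts gives, for every $T$,

$$
\begin{aligned}
\int_0^T e^{-rt}a(t)\big(g(L(t))-K\big)\,dt&=\int_0^T D(t)\,dH(L(t))\\
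&=D(T)H(L(T))-\int_0^T H(L(t))D'(t)\,dt\;\le\;0 .
\end{aligned}
$$

Let $T\to\infty$, multiply by $\lambda\theta\ge0$ and take expectations. This gives $U_k(\pi)\le K_kU_k^0(\pi)$ for each arm, and hence $U(\pi)\le K_iU^0(\pi)$. The definition of $K_i$ gives $U(S)=K_iU^0(S)$. Thus (4) holds with $K=K_i$, and $\theta_1^*\le\theta^*$. ■
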